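# The Price of Symmetry Breaking: Optimal Rates of Untuned Momentum on Star-Convex Scale-Invariant Losses without Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalization makes a loss scale invariant, and gradient steps break this symmetry: the weight norm grows and tunes the effective learning rate. Momentum amplifies the effect. We determine how much of momentum's acceleration survives it. We work with exact gradients, a constant learning rate and no weight decay. The losses have three bounded derivatives on the sphere and are star-convex on a hemisphere containing the initialization.

For any fixed learning rate above a constant multiple of the stability scale, the optimal worst-case error of the best of $T$ iterates is $\Theta(T^{-4/3})$. The lower bound holds for every predetermined fading-memory rule, including heavy-ball and Nesterov momentum with arbitrary schedules in $[0,1]$. A heavy-ball schedule depending only on $T$ attains it. Rules that are time invariant, or do not know $T$, cannot improve on the exponent $1$ of gradient descent. If the learning rate may also be chosen, but the smoothness is known only up to a factor $\Lambda$, the optimal error relative to the smoothness is
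$$\Theta\big(\min\{1,\ \Lambda T^{-2},\ T^{-4/3}+\sqrt\Lambda\,T^{-2}\}\big).$$

---

A learning rate that is too large usually makes training diverge. For weights $q$ that precede a normalization layer, it does something else. The loss depends only on $q/|q|$, every gradient is orthogonal to $q$, and large steps lengthen $q$. The effective learning rate $\eta/|q|^2$ therefore falls. Arora, Li and Lyu [1] proved that this makes gradient descent approach stationarity at every learning rate.

**Symmetry breaking as an optimizer.** Tanaka and Kunin [2] explained this mechanism as the motion of a Noether charge under *kinetic symmetry breaking*. In their continuous-time model the norm accumulates squared gradients, like AdaGrad without weight decay and like RMSProp with it. Momentum $\beta$ multiplies the accumulator by $(1+\beta)/(1-\beta)^3$. They suggested that well-chosen momentum may leave little for explicit adaptive methods to add, and proposed studying Nesterov momentum in their framework.

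**How good can this optimizer be?** On smooth convex problems, explicit adaptive methods reach the accelerated rate $T^{-2}$ without knowing the smoothness [3, 4]. We ask whether some use of momentum lets the implicit AdaGrad do the same. None does, although it can beat $T^{-1}$. The norm corrects an excessive learning rate through an instability, and momentum magnifies the correction. A loss that times this instability well can make the correction far too large.

- **Sec. 1. Momentum rules are memory kernels.** We define the rules and losses and record the exact motion of the norm.
- **Sec. 2. One schedule accelerates at every learning rate.** It attains $T^{-4/3}$, and $T^{-2}$ when the learning rate is small enough to be stable.
- **Sec. 3. A timed instability defeats every kernel.** A three-dimensional analytic loss shows that $4/3$ is optimal.
- **Sec. 4. The cost of unknown smoothness has three regimes.** We determine it up to absolute constants.

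## 1 Learning rules with fading memory

Throughout, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

**The losses.** Let $\mathcal F_L$ consist of the $C^3$ functions $f:\mathbb R^N\setminus\{0\}\to[0,\infty)$, in any dimension $N$, with the following properties.

1. $f(sq)=f(q)$ for all $s>0$.
2. $\|\nabla^jf(q)\|\le L$ for $|q|=1$ and $j=1,2,3$.
3. $f(u)=0$ for some unit vector $u$, and $f$ is geodesically star-convex on the hemisphere centered at $u$. That is, $f\le\theta\,\partial_\theta f$ for $0<\theta\le\pi/2$, where $\theta$ is the angle from $u$.

The inequality in 3 holds whenever $f$ is geodesically convex on that hemisphere. We initialize with $\langle q_0,u\rangle>0$. On the unit sphere, $-\langle\nabla f,u\rangle=\sin\theta\,\partial_\theta f$. Hence
$$-\langle\nabla f(q),u\rangle\ge\frac{f(q)}{2|q|},\qquad f(q)\le2L\qquad\text{whenever }\langle q,u\rangle\ge0.\tag{1}$$

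**The rules.** Write $f_t=f(q_t)$, $g_t=\nabla f(q_t)$, $r_t=|q_t|$ and $v_t=q_{t+1}-q_t$. A *fading-memory rule* is
$$v_t=-\eta\sum_{s\le t}w_{t,s}\,g_s,\qquad 1\le w_{s,s}\le2,\qquad 0\le w_{t+1,s}\le w_{t,s}.\tag{2}$$
The kernel $w$ is fixed before training and may depend on the horizon $T$.

Heavy ball, $v_t=\beta_tv_{t-1}-\eta g_t$ with $v_{-1}=0$, has $w_{t,s}=\beta_{s+1}\cdots\beta_t$. Nesterov's method, written at the points where it takes gradients, has $w_{s,s}=1+\beta_s$ and $w_{t,s}=\beta_s\cdots\beta_t$ for $t>s$. Thus (2) covers both methods with any $\beta_t\in[0,1]$, including scheduled restarts. It also covers averages of several momentum buffers.

The only dimensionless combination of scales is
$$\ell=\eta L/r_0^2 .$$
Let $\mathcal E_w(T,\ell)$ be the supremum of $\min_{t\le T}f_t/L$ over all losses and initializations with this value of $\ell$.

**Progress lengthens the weights.** Let $h_{t,s}=\sum_{s\le j<t}w_{j,s}$, so that $q_t=q_0-\eta\sum_{s<t}h_{t,s}g_s$. Induction with (1) gives
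$$r_t\ \ge\ \langle q_t,u\rangle\ \ge\ \langle q_0,u\rangle+\eta\sum_{s<t}h_{t,s}\frac{f_s}{2r_s}.\tag{3}$$
In particular, every iterate is nonzero and points into the hemisphere.

**The discrete Noether dynamics.** For heavy ball, $\langle g_t,q_t\rangle=0$ gives $\langle v_t,q_t\rangle=\beta_t\langle v_{t-1},q_t\rangle$. With $D_t=r_{t+1}^2-r_t^2$ and $D_{-1}=0$, this reads
$$D_t=\beta_tD_{t-1}+|v_t|^2+\beta_t|v_{t-1}|^2.\tag{4}$$
This known recursion [5, 6] is the discrete form of the charge equation of [2]. It shows that $r_t$ is nondecreasing and that $2\langle q_t,v_t\rangle=D_t-|v_t|^2\ge0$.

## 2 One momentum schedule accelerates at every learning rate

The schedule first raises the momentum slowly, which limits the damage an instability can do. It then accelerates.

Let $K=2^J$ be the largest power of two with $3K^3\le T$. We assume $K\ge16$ and use gradient descent for smaller $T$. Each stage below starts from rest, by setting $\beta=0$ at its first step.

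- **Warm-up.** For $j=0,\dots,J$, run $2^jK^2$ steps with momentum $1-2^{-j}$.
- **Acceleration.** Run the remaining steps, at least $K^3$ of them, with $\beta_t=(t-1)/(t+32)$ for $t\ge1$. Here $t$ is counted from the start of the stage.

**Theorem 1.** *This heavy-ball schedule satisfies, for all $T\ge1$,*
$$\mathcal E_w(T,\ell)\le C\begin{cases}\ell^{-1}T^{-2},&0<\ell\le1/2,\\[2pt] T^{-4/3}+\ell\,T^{-2},&\ell>1/2.\end{cases}$$

The schedule uses no knowledge of $\eta$, $L$ or $r_0$. Its error is $O(LT^{-4/3})$ uniformly over $T^{-2/3}\le\ell\le T^{2/3}$.

The proof (SI Secs. A–C) rests on a dichotomy. If the norm stays small during the warm-up, then (3) forces a small loss. Otherwise the effective learning rate has become stable, and acceleration is safe. The main estimate shows that an instability at momentum $1-1/M$ inflates the norm only linearly in $M$.

## 3 A timed instability limits every momentum rule

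Call a rule *time invariant* if $w_{t,s}$ depends only on $t-s$, as it does for constant momentum.

**Theorem 2.** *There is an absolute constant $\ell_*$ such that every fading-memory rule satisfies the following.*

1. *For all $T\ge1$ and $\ell>0$, $\ \mathcal E_w(T,\ell)\ge c\min\{1,(\ell+\ell^{-1})T^{-2}\}$.*
2. *For all $T\ge1$ and $\ell\ge\ell_*$, $\ \mathcal E_w(T,\ell)\ge c\,\ell^{-1}T^{-4/3}$.*
3. *If the rule is time invariant, then $\mathcal E_w(T,\ell)\ge c/T$ for all $T\ge1$ and $\ell>0$.*
4. *If one kernel is used for all horizons and $\ell\ge\ell_*$, then $\mathcal E_w(T,\ell)\ge c/(\ell\,T\log T)$ for infinitely many $T$.*

*The hard losses are real analytic with $N=3$, and may depend on $w$, $T$ and $\ell$. On them, the bounds also hold for every weighted average of $q_0,\dots,q_T$ with nonnegative weights.*

**Why $4/3$?** We give the intuition here and the proof in SI Secs. D–E. The hard loss has a shallow direction and a steep direction. The initial component along the steep direction is tiny and grows geometrically, so its size sets the time of a burst.

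Suppose the rule never gives a gradient total weight above $K$. Then its accumulated step size along the shallow direction is $O(KT)$. Otherwise, we place the burst on the first gradient to reach weight $K$. By (3), the norm grows by a factor of order $K$, and the rest of training accumulates only about $T^2/K^2$. The two quantities balance at $K=T^{1/3}$.

| Rules | Learning rate | Optimal dependence on $T$ |
|---|---|---|
| All fading-memory rules | fixed $\ell\le1/2$ | $T^{-2}$ |
| All fading-memory rules | fixed $\ell\ge\ell_*$ | $T^{-4/3}$ |
| One kernel for all horizons | fixed $\ell\ge\ell_*$ | $T^{-1}$ up to a logarithm (lower bound infinitely often) |
| Time-invariant rules | any fixed $\ell$, or tuned | $T^{-1}$ |

Gradient descent gives the upper bounds in the last two rows (SI Sec. A).

## 4 The price of not knowing the smoothness

A designer could avoid the instability by choosing a very small learning rate. To account for this option, suppose that $r_0=1$ and that $L$ is known only to lie in $[1,\Lambda]$. The designer chooses both $\eta$ and the kernel, knowing $T$ and $\Lambda$.

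**Theorem 3.** *For all $T\ge1$ and $\Lambda\ge1$, up to absolute constants,*
$$\inf_{\eta,\,w}\ \sup_{1\le L\le\Lambda}\mathcal E_w(T,\eta L)\ \asymp\ \min\Big\{1,\ \frac{\Lambda}{T^2},\ \frac1{T^{4/3}}+\frac{\sqrt\Lambda}{T^2}\Big\},$$
*where the infimum is over constant learning rates and fading-memory rules.*

The proof is in SI Sec. F. There are three nontrivial regimes.

1. For $\Lambda\le T^{2/3}$, the error is of order $\Lambda/T^2$. Implicit adaptation does no better than the conservative learning rate.
2. For $T^{2/3}\le\Lambda\le T^{4/3}$, the error is of order $T^{-4/3}$. Additional uncertainty costs nothing.
3. For $T^{4/3}\le\Lambda\le T^4$, the error is of order $\sqrt\Lambda/T^2$.

For comparison, split the budget among $O(\log2\Lambda)$ runs with learning rates on a dyadic grid. One run has $\ell\in[1/4,1/2]$, so Theorem 1 gives relative error $O(T^{-2}\log^2 2\Lambda)$. At $\Lambda=T$, every rule of the form (2) is therefore polynomially worse than grid search.

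## 5 Related works and future directions

**Auto rate-tuning.** Arora, Li and Lyu [1] obtained the unaccelerated rate $O(1/T)$ for the squared gradient norm at any learning rate, without convexity. Li et al. [7] showed that weight decay reduces the dependence on the initial scale to a logarithm. Our upper bounds use a narrower class of losses and concern the loss itself. Weight decay is equivalent to an exponentially increasing learning rate [5], so it falls outside (2), and our lower bounds do not apply to it.

**Momentum and norm growth.** Heo et al. [6] showed that momentum speeds up norm growth and proposed a projection to counter it. Tanaka and Kunin [2] quantified the amplification. Theorem 2 turns this effect into a complexity bound over all fading-memory kernels. The burst is a form of the catapult instability [8]. Timing it may require an exponentially small initial component, so the optimal rate under random initialization or gradient noise is a separate question.

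**Heavy-ball acceleration.** Known lower bounds for heavy ball [9, 10] concern Euclidean convex problems with tuned parameters. Our obstruction also applies to Nesterov's method, and the $T^{-4/3}$ barrier disappears at a stable learning rate. Lemma 2 below combines the usual auxiliary sequence of accelerated dynamics [11, 12] with a leapfrog energy and the trapezoidal rule. See [13, 14] for related uses of Hessian smoothness in heavy-ball analysis.

**The price of adaptivity.** Theorem 3 follows the viewpoint of Carmon and Hinder [15], who measure the cost of unknown problem parameters in stochastic convex optimization. Theorem 3 is tight, but two finer questions remain. We do not locate the transition between $\ell=1/2$ and $\ell=\ell_*$. For a single known large $\ell$, our bounds can differ by a factor of up to $O(\ell)$.

## 6 Conclusion

On smooth star-convex scale-invariant losses without weight decay, symmetry breaking can both repair an excessive constant learning rate and support acceleration. The same momentum that accelerates also amplifies the repair. Among fading-memory rules, the best compromise has exponent $4/3$.

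---

# Supplementary Information

In Secs. A–C we replace $f$ by $f/L$ and $q$ by $q/\sqrt{\eta L}$. Then $\eta=L=1$, training starts at norm $\ell^{-1/2}$, and $\|\nabla^jf(q)\|\le|q|^{-j}$.

For heavy ball, $\langle q_t,v_t\rangle\ge0$, so every point of the segment $[q_t,q_{t+1}]$ has norm at least $r_t$. Taylor's theorem and the trapezoidal rule give
$$\big|f_{t+1}-f_t-\langle g_t,v_t\rangle\big|\le\frac{|v_t|^2}{2r_t^2},\qquad \big|f_{t+1}-f_t-\tfrac12\langle g_t+g_{t+1},v_t\rangle\big|\le\frac{|v_t|^3}{12r_t^3}.\tag{5}$$
The same Taylor bound applies to the displacement $-r_t^2g_t$, which is orthogonal to $q_t$. Since $f\ge0$, it gives
$$|g_t|^2\le2f_t/r_t^2.\tag{6}$$
In Lemmas 1 and 2, time is counted from the start of a stage.

## A Norm inflation at an arbitrary learning rate

**Lemma 1.** *Run heavy ball from rest with constant momentum $\beta=1-1/M$, where $M\ge1$. For every $r_0>0$ and every $n$,*
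$$r_n\le r_0+4M+44M/r_0 .$$

*Proof.* Let $V=\max_{t<n}|v_t|$. Put $p_0=0$ and $p_t=1-r_{t-1}^2/r_t^2\in[0,1]$. By (4), $|v_t|^2\le D_t-\beta D_{t-1}$, so
$$|v_t|^2/r_{t+1}^2\le p_{t+1}-\beta p_t+p_tp_{t+1}.$$
We have $\sum_{t\le n}p_t\le\log(r_n^2/r_0^2)\le2r_n/r_0$. Also $p_t\le2(r_t-r_{t-1})/r_t\le2V/r_t$, which gives $p_tp_{t+1}\le4V(1/r_t-1/r_{t+1})$. Summing,
$$\sum_{t<n}\frac{|v_t|^2}{r_{t+1}^2}\le1+\frac{2r_n}{Mr_0}+\frac{4V}{r_0}.\tag{7}$$

Let $\varepsilon_t=f_{t+1}-f_t-\langle g_t,v_t\rangle$. If $r_{t+1}\le2r_t$, then (5) gives $\varepsilon_t\le2|v_t|^2/r_{t+1}^2$. Otherwise $|v_t|>r_t$, and (1) gives
$$\varepsilon_t\le2+|v_t|/r_t\le3V/r_t\le6V(1/r_t-1/r_{t+1}).$$
Combining these bounds with (7) and $f_0\le2$, we get for every $k\le n$
$$-\sum_{t<k}\langle g_t,v_t\rangle=f_0-f_k+\sum_{t<k}\varepsilon_t\ \le\ U:=4+\frac{4r_n}{Mr_0}+\frac{14V}{r_0}.$$

Since $-g_t=v_t-\beta v_{t-1}$, the left side is at least $(1-\beta)\sum_{t<k}|v_t|^2+\frac\beta2|v_{k-1}|^2$. Hence $V^2\le2U$ and $\sum_{t<n}|v_t|^2\le MU$. Using $14V/r_0\le V^2/4+196/r_0^2$, we obtain
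$$U\le8+\frac{8r_n}{Mr_0}+\frac{392}{r_0^2}.$$
Finally, summing (4) gives $r_n^2-r_0^2\le2M\sum_{t<n}|v_t|^2$. Therefore
$$r_n^2\le r_0^2+16M^2+\frac{784M^2}{r_0^2}+\frac{16M}{r_0}\,r_n .$$
For $P,Q\ge0$, the inequality $x^2\le P^2+Qx$ implies $x\le P+Q$. The claim follows. ∎

For gradient descent, $M=1$ and (3) gives $\min_{t<T}f_t\le2r_T^2/T$. By Lemma 1, this is at most $C(\ell+\ell^{-1})/T$.

## B Motion at a stable learning rate

**Lemma 2.** *Let $\alpha_t=M+\epsilon t$ with $M\ge1$ and $0\le\epsilon\le1/32$. Run heavy ball from rest with $\beta_t=(\alpha_{t-1}-1)/\alpha_t$ for $t\ge1$. Suppose that $r_0^2\ge2$ and $\delta:=M^2f_0\le r_0^2$. Then*
$$\alpha_t^2f_t\le9r_0^2\quad\text{for all }t.$$
*If $\epsilon=0$, then also $r_n^2\le r_0^2+4\delta$ and $M^2f_n\le48Mr_0^2/n$ for all $n\ge1$.*

*Proof.* Define $m_t=\alpha_tv_t$ and $\bar m_t=(\alpha_{t-1}-1)v_{t-1}$, with $\bar m_0=0$. Let $z_t=q_t+\bar m_t$. Then
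$$m_t=\bar m_t-\alpha_tg_t,\qquad z_{t+1}=q_t+m_t=z_t-\alpha_tg_t.$$

**Charge.** Since $g_t\perp q_t$, we have $|z_{t+1}|^2-|z_t|^2=|m_t|^2-|\bar m_t|^2$. Also $|m_t|^2-|\bar m_{t+1}|^2=(2\alpha_t-1)|v_t|^2$. Thus
$$|z_{t+1}|^2=r_0^2+|m_t|^2+2Q_t,\qquad Q_t:=\tfrac12\sum_{j<t}(2\alpha_j-1)|v_j|^2.\tag{8}$$
By (1), $\langle z_{j+1}-z_j,u\rangle\ge\alpha_jf_j/(2r_j)$. For $j\le t$ we have $r_j\le r_t\le|z_{t+1}|$, so
$$\sum_{j\le t}\alpha_jf_j\le2|z_{t+1}|^2.\tag{9}$$

**Energy.** Put $A_t=\alpha_t^2$, $A_t'=\alpha_{t+1}(\alpha_t-1)$ and $W_t=A_t+A_t'$. Direct calculation gives
$$0\le A_t-A_t'\le\alpha_t,\qquad \alpha_t^2\le W_t\le2\alpha_t^2,\qquad W_{t+1}-W_t\le4\epsilon\alpha_{t+1}.$$
Let $E_t=\langle m_t,\bar m_t\rangle+W_tf_t$, so $E_0\le2\delta$. We have $2\langle m_t,\bar m_t\rangle=|m_t|^2+|\bar m_t|^2-\alpha_t^2|g_t|^2$, and (6) gives $|g_t|^2\le f_t$. Hence
$$\tfrac12\big(|m_t|^2+\alpha_t^2f_t\big)\le E_t\le\tfrac12\big(|m_t|^2+|\bar m_t|^2\big)+2\alpha_t^2f_t.\tag{10}$$
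The update also gives the identity
$$\langle m_{t+1},\bar m_{t+1}\rangle-\langle m_t,\bar m_t\rangle=-(2\alpha_t-1)|v_t|^2-A_t'\langle g_t+g_{t+1},v_t\rangle-(A_t-A_t')\langle g_t,v_t\rangle .$$
Applying (5) to the last two terms,
$$E_{t+1}-E_t\le-(2\alpha_t-1)|v_t|^2+\frac{\alpha_t|v_t|^2}{r_t^2}\Big(\frac{|m_t|}{6r_t}+\frac12\Big)+4\epsilon\alpha_{t+1}f_{t+1}.\tag{11}$$

**Induction.** Suppose $|m_j|\le3r_0$ for all $j<t$. At each such $j$, the middle term of (11) is at most $\frac12(2\alpha_j-1)|v_j|^2$. Put $X_t=E_t+Q_t$. By (8) and (10), $|z_{t+1}|^2\le r_0^2+2X_t$. Summing (11) and using (9),
$$X_t\le2\delta+8\epsilon(r_0^2+2X_t).$$
So $X_t\le4\delta+r_0^2/2\le9r_0^2/2$. By (10), $|m_t|^2+\alpha_t^2f_t\le9r_0^2$. This closes the induction and proves the first claim.

**Constant momentum.** If $\epsilon=0$, then $E_t$ is nonincreasing and $X_t\le2\delta$. Thus $r_n^2\le|z_{n+1}|^2\le r_0^2+4\delta\le5r_0^2$. Moreover, $\sum_{t\le n}|m_t|^2\le2MQ_{n+1}\le4M\delta$ and $|\bar m_t|\le|m_{t-1}|$. By (9) and (10),
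$$\tfrac n2M^2f_n\le nE_n\le\sum_{t\le n}E_t\le4M\delta+20Mr_0^2\le24Mr_0^2.\qquad∎$$

## C Proof of Theorem 1

For bounded $T$ the claim follows from (1), so assume $K\ge16$. Let $R_j$ be the norm at the start of warm-up stage $j$. Let $R_{J+1}$ be the norm at the start of the acceleration stage.

That stage is the case $M=1$, $\epsilon=1/32$ of Lemma 2. Since $f\le2$ along the trajectory,
$$R_{J+1}^2\ge2\quad\Longrightarrow\quad f_T\le CR_{J+1}^2/T^2.\tag{12}$$

**Case $\ell\le1/2$.** Let $\delta_j$ be $4^j$ times the loss at the start of stage $j$. Then $\delta_0\le2\le R_0^2$. If $\delta_j\le R_j^2$, Lemma 2 with $M=2^j$, $\epsilon=0$ and $n=2^jK^2$ gives
$$R_{j+1}^2\le R_j^2+4\delta_j,\qquad\delta_{j+1}\le192R_j^2/K^2\le R_{j+1}^2 .$$
By induction, $R_{J+1}^2\le5R_0^2(1+768/K^2)^J\le C/\ell$. Now apply (12).

**Case $\ell>1/2$.** If some iterate has $f_t\le16/K^4$, we are done, because $K^3\ge T/24$. Assume that none does.

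In a stage with $M=2^j$ and $n=MK^2$,
$$\sum_{s<n}h_{n,s}=\sum_{i=1}^nM(1-\beta^i)\ge Mn-M^2\ge M^2K^2/2 .$$
By (3) and the monotonicity of the norm, $R_{j+1}^2\ge4^{j+1}/K^2$. So $R_{J+1}\ge2$, and $2^j/R_j\le K$ for $j\ge1$. For $j=0$ we have $1/R_0=\sqrt\ell$.

We now apply Lemma 1 to each stage. A stage that starts with $R_j<1$ ends with
$$R_{j+1}\le1+4K+44\max\{K,\sqrt\ell\}.$$
A stage that starts with $R_j\ge1$ adds at most $48\cdot2^j$ to the norm. Use the first bound for the last stage of the first kind, if there is one, and sum over the stages of the second kind. Since $R_0<\sqrt2$, this gives $R_{J+1}\le C(K+\sqrt\ell)$. By (12),
$$f_T\le C(K^2+\ell)/T^2\le C(T^{-4/3}+\ell T^{-2}).\qquad∎$$

## D The hard loss

Write $q=(a,x,y)$ and $r=|q|$. Let $u=(1,0,1)/\sqrt2$ and $b=\langle q,u\rangle$. A hat denotes division by $r$. For $0<\mu\le1$, define
$$f^\mu(q)=\phi(q)+\mu(1-\hat b),\qquad\phi(q)=\hat x^2e^{-2\hat a}.$$
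This function is analytic, scale invariant, nonnegative and zero at $u$. Its first three derivatives on the unit sphere are bounded by an absolute constant $L_0$.

With $\chi=2\phi/r^2$ and coordinate vectors $e_1,e_2$,
$$-\nabla f^\mu=\chi\big[(1-\hat a)q+re_1\big]-\frac{2xe^{-2\hat a}}{r^2}\,e_2+\frac\mu r\,(u-\hat b\hat q).\tag{13}$$
Put $F=-\langle\nabla f^\mu,u\rangle$, so that $F=\chi[(1-\hat a)b+r/\sqrt2]+\mu(1-\hat b^2)/r$. For $b>0$ it follows that
$$F\ge\frac{f^\mu}{r},\qquad|\partial_yf^\mu|\le F\,\frac{|y|}b+\frac\mu b.\tag{14}$$
The first inequality says $\sin\theta\,\partial_\theta f^\mu\ge f^\mu$. Hence $f^\mu\in\mathcal F_{L_0}$.

We run the rule on $f^\mu$ from $q_0=(\sqrt{1-x_0^2},\,x_0,\,0)$, where $0\le x_0\le1/2$. By (3), $r_t\ge b_t\ge b_0\ge1/2$. Define
$$\rho_t=\max_{s\le t}\frac{|y_s|}{b_s},\qquad\rho_{-1}=0,\qquad S(t)=\sum_{s<t}h_{t,s}.$$
The function $S$ is nondecreasing. Since $h_{t,s}\le2(t-s)$, we have $S(t)\le2t^2$.

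**It suffices to show $\rho_T\le1/2$.** In that case all iterates, and all their weighted averages, lie in the convex cone $\{b>0,\ |y|\le b/2\}$. On this cone $|\hat q-u|\ge1/\sqrt2-1/2>1/5$. Therefore
$$f^\mu\ge\tfrac\mu2|\hat q-u|^2\ge\mu/50.\tag{15}$$

The next lemma says that norm created early slows all later motion in the $y$ direction.

**Lemma 3.** *For $0\le\tau\le T$,*
$$\rho_T\le\rho_{\tau-1}+\max_{\tau\le t\le T}\frac{B_t}{I_t},\qquad B_t=\eta\mu\sum_{s<t}\frac{h_{t,s}}{b_s},\qquad I_t=b_0+\eta\sum_{s<\tau}h_{t,s}F_s.$$
*In particular, $\tau=0$ gives $\rho_T\le4\eta\mu S(T)$.*

*Proof.* We may assume that $\rho_T=|y_t|/b_t$ for some $t\ge\tau$. We have $y_0=0$ and $b_t=b_0+\eta\sum_{s<t}h_{t,s}F_s$. Apply (14) and split the sum at $\tau$:
$$\rho_Tb_t=|y_t|\le\eta\sum_{s<t}h_{t,s}F_s\frac{|y_s|}{b_s}+B_t\le\rho_{\tau-1}I_t+\rho_T(b_t-I_t)+B_t.$$
Rearranging proves the claim. ∎

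For real $K\ge1$, let $\tau_K$ be the first $t$ with $\max_{s<t}h_{t,s}\ge K$. Set $\tau_K=\infty$ if there is none.

**Lemma 4 (timed burst).** *Let $\eta=400$ and $K\ge1$, and put*
$$\Phi=S(\min\{\tau_K,T\})+\frac{S(T)}{K^2}+T\log(eT).$$
*For a small absolute constant $c_0$ and $\mu=c_0/\Phi$, some $x_0\in[0,1/2]$ gives $\rho_T\le1/2$.*

*Proof.* Write $\tau=\tau_K$. If $\tau>T$, the last statement of Lemma 3 suffices. Otherwise choose $s<\tau$ with $h_{\tau,s}\ge K$.

**Timing.** Fix a small absolute constant $\xi\le1/4$. The quantity $\max_{t\le s}|x_t|$ is continuous in $x_0$. It vanishes at $x_0=0$ and is at least $\xi$ at $x_0=\xi$. Choose $x_0\in(0,\xi]$ so that it equals $\xi$.

**Geometric growth.** By (13),
$$x_{j+1}=x_j-\sum_{i\le j}w_{j,i}\lambda_ix_i,\qquad\lambda_i=\frac\eta{r_i^2}\Big[2e^{-2\hat a_i}\big(1-\hat x_i^2(1-\hat a_i)\big)+\mu\hat b_i\Big].$$
We show by induction that $r_t\le2$ for all $t\le s$. Suppose that $r_j\le2$ for $j<t$. For these $j$ we have $|\hat x_j|\le1/2$, so $\lambda_j\ge100e^{-2}>12$.

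Put $G_j=\lambda_j|x_j|$. If $j<t$ and $G_{i+1}\ge6G_i$ for all $i<j$, then
$$|x_{j+1}|\ge G_j-|x_j|-2\sum_{i<j}G_i\ge\Big(1-\frac1{12}-\frac25\Big)G_j\ge\frac{G_j}2\ge6|x_j|.$$
When $j+1<t$, this also gives $G_{j+1}\ge6G_j$. So $|x_{j+1}|\ge6|x_j|$ for all $j<t$, and $|x_j|\le6^{j-t}\xi$.

By (13), the $(a,y)$ component of $g_j$ has norm at most $(6\phi(q_j)+\mu)/r_j\le360x_j^2+2\mu$. Hence
$$|(a_t,y_t)-(a_0,y_0)|\le\eta\Big(720\,\xi^2\sum_{i\ge1}i\,36^{-i}+2\mu S(\tau)\Big)\le\frac12,$$
provided that $\xi$ and $c_0$ are small. Thus $r_t\le3/2+\xi\le2$, which completes the induction. In particular, $|x_t|$ increases up to time $s$, so $|x_s|=\xi$.

**Inflation.** By (14), $F_s\ge\xi^2e^{-2}/8$. With the cut $\tau$ in Lemma 3, we obtain
$$b_t\ge I_t\ge\eta h_{\tau,s}F_s\ge cK\qquad\text{for all }t\ge\tau .$$
By the definition of $\tau$, we have $h_{\tau,j}\le K+2\le3K$ for $j<\tau$. Since $w_{t,j}$ is nonincreasing in $t$,
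$$h_{T,j}\le\frac{T-j}{\tau-j}\,h_{\tau,j}\le\frac{3KT}{\tau-j}.$$
Splitting the sum that defines $B_t$ at $\tau$ now gives, for $\tau\le t\le T$,
$$B_t\le C\mu\big(KT\log(eT)+S(T)/K\big).$$
Also $\rho_{\tau-1}\le4\eta\mu S(\tau)$. Lemma 3 yields $\rho_T\le C\mu\Phi=Cc_0$, which is at most $1/2$ for small $c_0$. ∎

## E Proof of Theorem 2

Consider the loss $\kappa f^\mu$, which lies in $\mathcal F_L$ when $\kappa\le L/L_0$. Rescale the loss by $1/\kappa$ and the initial norm to $1$. For a given $\ell$, this realizes the dynamics of Sec. D with any $\eta\in(0,\ell/L_0]$, where $\kappa/L=\eta/\ell$. By (15),
$$\rho_T\le1/2\quad\Longrightarrow\quad\mathcal E_w(T,\ell)\ge\frac{\eta\mu}{50\,\ell}.\tag{16}$$

**Parts 1 and 3.** Take $\eta=\ell/L_0$ and $x_0=1/2$, so that $F_0\ge c$. Lemma 3 with $\tau=0$ gives $\rho_T\le8\eta\mu T^2$.

With $\tau=1$ we have $\rho_0=0$, and $b_t\ge I_t\ge c\eta h_{t,0}\ge c\eta$ for $t\ge1$. Hence $B_t\le2\eta\mu h_{t,0}+C\mu T^2$, and
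$$\rho_T\le C\mu(1+T^2/\eta).$$
We may therefore take either $\mu=c\min\{1,1/(\eta T^2)\}$ or $\mu=c\min\{1,\eta/T^2\}$ in (16). This proves part 1.

For a time-invariant rule, $h_{t,s}\le h_{t,0}$. So $B_t\le2\eta\mu Th_{t,0}$ and $\rho_T\le C\mu T$. Taking $\mu=c/T$ proves part 3.

**Part 2.** Let $\ell_*=400L_0$ and apply Lemma 4 with $K=T^{1/3}$. Then $S(\min\{\tau_K,T\})\le3KT$ and $S(T)\le2T^2$. So $\Phi\le CT^{4/3}$, and (16) gives the claim.

**Part 4.** By Lemma 4 and (16), it suffices to find infinitely many $T$ for which some $K\ge1$ satisfies
$$S(\min\{\tau_K,T\})+S(T)/K^2<4T.\tag{17}$$
Suppose that (17) fails for all $K\ge1$ and all $T\ge T_0$. Fix such a $T$. Letting $K\to\infty$ shows that $p:=S(T)/T\ge4$. Since $p$ is the average of the numbers $h_{T,s}$, we have $\tau_p\le T$.

Let $T'=\lceil pT/2\rceil$, so that $2T\le T'\le3pT/4$. Then $S(\tau_p)\le pT\le2T'$. The failure of (17) at horizon $T'$ with $K=p$ gives $S(T')\ge2p^2T'$. Hence
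$$\frac{S(T')}{T'^2}\ge\frac{8p}{3T}=\frac83\cdot\frac{S(T)}{T^2}.$$
Iterating this inequality contradicts $S(t)\le2t^2$. ∎

## F Proof of Theorem 3

As $L$ ranges over $[1,\Lambda]$, the value $\ell$ ranges over $[\eta,\eta\Lambda]$.

**Upper bound.** Use the schedule of Theorem 1. The choice $\eta=1/(2\Lambda)$ gives $C\Lambda/T^2$. The choice $\eta=\Lambda^{-1/2}$ gives $C(T^{-4/3}+\sqrt\Lambda/T^2)$. By (1), the relative error never exceeds $2$.

**Lower bound.** Fix $\eta$ and $w$. If $\ell_*\notin[\eta,\eta\Lambda]$, then either $\eta\Lambda>\ell_*\Lambda$ or $\eta<\ell_*/\Lambda$. Part 1 of Theorem 2, applied at the corresponding endpoint, gives $c\min\{1,\Lambda/T^2\}$.

If $\ell_*\in[\eta,\eta\Lambda]$, then part 2 at $\ell=\ell_*$ gives $cT^{-4/3}$. Since $\max\{1/\eta,\eta\Lambda\}\ge\sqrt\Lambda$, part 1 also gives $c\min\{1,\sqrt\Lambda/T^2\}$. The supremum over $L$ is at least the average of these two bounds.

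In both cases the error is at least a constant times the stated minimum. ∎
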